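# A short proof of the stability of minimal values for convex vector valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short and self-contained proof of a theorem of Oppezzi and Rossi: minimal values of an $M_C$-limit of $C$-convex functions are strong limits of minimal values of the approximating functions. We keep their assumptions of a solid ordering cone, recessive compactness, absence of common recession directions and domination. The cone need only be normal, instead of having a sequentially weakly compact base. As the original proof does tacitly, we use the weak compactness of bounded sequences of feasible points, which holds when the domain space is reflexive. An example shows that the statement is false without it.

**Keywords** Vector optimization · Mosco convergence · Normal cone · Stability of minima

**Mathematics Subject Classification (2000)** 49J45 · 49K40 · 90C29

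## 1 Introduction

In [9] Oppezzi and Rossi extended Mosco convergence to functions with values in a space ordered by a cone $C$. Their main result ([9], Theorem 3.19) concerns convex problems $(E_n,f_n)$ converging in this sense to $(E,f)$. Under suitable compactness and domination assumptions, it states that each minimal point of $f(E)$ is a strong limit of minimal points of $f_n(E_n)$. The finite dimensional convex case had been studied in [6]. Related stability results, under different hypotheses, are given in [2], [3], [4] and [10].

The only proof of the theorem known to us is the original one. It establishes the continuity of $C$-convex functions, several facts on recession cones and sublevel sets, the Mosco convergence of the sets $f_n(E_n)+C$, and their closedness. It then applies the theorem of Miglierina and Molho on minimal points of converging convex sets ([8], Theorem 3.1), which requires a sequentially weakly compact base for $C$.

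Here we deduce the theorem (Theorem 3.3) from one short lemma, using only standard facts on weak convergence. The point is that $M_C$-convergence contains a lower estimate in the order of $C$, which is lost in passing to the sets $f_n(E_n)+C$. This estimate traps the approximating minimal values in small order intervals, and normality of $C$ then gives strong convergence. So no continuity or closedness result and no theorem on converging sets is needed. The same lemma gives at once the Mosco convergence of $f_n(E_n)+C$ ([9], Theorem 3.17).

The ingredients are not new. Dominating a recovery sequence and passing to a cluster point is the classical scheme for convergence of minima (see [1], and [12] for the vector case). The construction of a recession direction in Lemma 3.1 is that of [9], Lemma 3.15, and rests on the recessive compactness of [5], [7]. The end of that proof is a vector form of a familiar property of convex functions ([11], Theorem 8.6). Our contribution is the direct route, together with the observation that normality is exactly what is required of the cone.

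One hypothesis has to be made explicit. In [9] the domain space is only said to be normed, but the proof of Theorem 3.17 there extracts a weakly convergent subsequence from a bounded sequence of feasible points. We state this property as (A3); it is automatic in reflexive spaces. Without it the theorem is false (Remark 3.4). The three complementary statements that close [9] also need amendment, and we prove corrected versions in Theorem 3.6.

## 2 Preliminaries and definitions

Throughout, $X$ and $Y\neq\{0\}$ are real normed spaces, and $C\subset Y$ is a closed convex pointed cone with $\operatorname{int}C\neq\emptyset$. We write $y\le y'$ for $y'-y\in C$. Since $C$ is closed and convex, inequalities pass to weak limits. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $(n_k)$ is always a strictly increasing sequence of indices.

**Definition 2.1** For $A\subset Y$ we put
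$$\min A=\{y\in A: A\cap(y-C)=\{y\}\},\qquad W\!\min A=\{y\in A: A\cap(y-\operatorname{int}C)=\emptyset\}.$$
The set $A$ has the *domination property* if $A\subset\min A+C$. For $f:X\to Y$ and $E\subset X$ we put $\operatorname{Eff}(E,f)=\{x\in E: f(x)\in\min f(E)\}$.

**Definition 2.2** The cone $C$ is *normal* if there is $\gamma>0$ such that $0\le u\le v$ implies $\|u\|\le\gamma\|v\|$. A *base* of $C$ is a convex set $B$ with $0\notin B$ and $C=\{\lambda b:\lambda\ge0,\ b\in B\}$.

**Remark 2.3** A cone with a sequentially weakly compact base $B$ is normal. Indeed, compactness gives $0<m\le M$ with $m\le\|b\|\le M$ on $B$. If $u\in\lambda B$ and $v-u\in\mu B$ with $\lambda,\mu\ge0$, then $v\in(\lambda+\mu)B$. Hence $\|u\|\le\lambda M\le (M/m)\|v\|$.

**Definition 2.4** A function $f:X\to Y$ is *$C$-convex* if
$$\lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')\in C$$
for all $x\ne x'$ and $0<\lambda<1$. It is *strictly $C$-convex* if this vector always lies in $\operatorname{int}C$.

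The *recession cone* of $E\subset X$ is $0^+(E)=\{d: a+sd\in E\ \ \forall a\in E,\ \forall s\ge0\}$. We denote by $H_f$ the recession cone of a nonempty sublevel set $\{x\in X:f(x)\le\alpha\}$. The choice of $\alpha$ plays no role below.

**Definition 2.5** Let $(A_n)$ be a sequence of subsets of a normed space. Then $s\text{-}\liminf A_n$ is the set of strong limits of sequences $x_n\in A_n$. The sets $s\text{-}\limsup A_n$ and $w\text{-}\limsup A_n$ consist of the strong, respectively weak, limits of sequences $x_k\in A_{n_k}$. We write $A=M\text{-}\lim A_n$ if $A=s\text{-}\liminf A_n=w\text{-}\limsup A_n$.

**Definition 2.6** (*see* [9], *Definition 2.9*) The sequence $(f_{n|E_n})$ is *$M_C$-convergent* to $f_{|E}$ if

- (i) $E=M\text{-}\lim E_n$;
- (ii) each $a\in E$ has a *recovery sequence*, that is, $a_n\in E_n$ with $a_n\to a$ and $f_n(a_n)\to f(a)$;
- (iii) if $x_n\in E_n$, $x_n\rightharpoonup x\in E$ and $\varepsilon\in\operatorname{int}C$, then $f(x)-\varepsilon\le f_n(x_n)$ for large $n$.

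Condition (iii) also holds for sequences $x_k\in E_{n_k}$: it suffices to fill the missing indices with a recovery sequence of $x$.

**Definition 2.7** (*see* [9], *Definition 3.12*) The sequence $(E_n)$ is *recessively compact* if every unbounded sequence $x_k\in E_{n_k}$ has a subsequence $(x_{k_j})$ such that $t_jx_{k_j}\rightharpoonup d\ne0$ for suitable positive numbers $t_j\to0$.

## 3 Stability of minimal values in the convex case

In the lemma and the theorems of this section we assume:

- **(A1)** $E_n,E\subset X$ are nonempty and convex, $f_n,f:X\to Y$ are $C$-convex, and $(f_{n|E_n})$ is $M_C$-convergent to $f_{|E}$;
- **(A2)** $(E_n)$ is recessively compact and $0^+(E)\cap H_f=\{0\}$;
- **(A3)** every bounded sequence $x_k\in E_{n_k}$ has a weakly convergent subsequence (as is the case if $X$ is reflexive).

In [9] the sets are moreover closed and the functions locally upper bounded. We use neither property.

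**Lemma 3.1** *Let $x_k\in E_{n_k}$ and $f_{n_k}(x_k)\le y_k$, where $y_k\rightharpoonup y$. Then*

- (a) *if $x_k\rightharpoonup x$, then $x\in E$ and $f(x)\le y$;*
- (b) *$(x_k)$ has a weakly convergent subsequence.*

*Proof* (a) By (i) we have $x\in E$. By (iii), for each $\varepsilon\in\operatorname{int}C$ we have $f(x)-\varepsilon\le y_k$ for large $k$. Let $k\to\infty$ and then $\varepsilon\to0$.

(b) By (A3) it is enough to show that $(x_k)$ is bounded. Otherwise, along a subsequence, $t_kx_k\rightharpoonup d\ne0$ with $0<t_k\to0$. Take $a\in E$, a recovery sequence $(a_n)$ of $a$, and $s\ge0$. For large $k$ the point $z_k=(1-st_k)a_{n_k}+st_kx_k$ lies in $E_{n_k}$. Since $(y_k)$ is bounded,
$$z_k\rightharpoonup a+sd,\qquad f_{n_k}(z_k)\le(1-st_k)f_{n_k}(a_{n_k})+st_ky_k\to f(a).$$
So (a) gives
$$a+sd\in E,\qquad f(a+sd)\le f(a)\qquad\forall a\in E,\ \forall s\ge0. \tag{1}$$
In particular $d\in0^+(E)$. Now fix $a\in E$. For $x\in X$, $s\ge0$ and $0<\lambda<\frac12$ we have
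$$x+sd=(1-2\lambda)x+\lambda(2x-a)+\lambda\big(a+\tfrac{s}{\lambda}d\big),$$
so that, by convexity and (1),
$$f(x+sd)\le(1-2\lambda)f(x)+\lambda f(2x-a)+\lambda f(a).$$
Letting $\lambda\to0$ we get $f(x+sd)\le f(x)$. Hence $d\in H_f$, which contradicts (A2). □

The first consequence is Theorem 3.17 of [9]. It is not used in the proof of the main theorem.

**Theorem 3.2** *Under* (A1)–(A3), $\ f(E)+C=M\text{-}\lim\,(f_n(E_n)+C)$.

*Proof* If $a\in E$ and $c\in C$, then $f_n(a_n)+c\to f(a)+c$ along a recovery sequence of $a$. Conversely, if $y_k\in f_{n_k}(E_{n_k})+C$ and $y_k\rightharpoonup y$, then Lemma 3.1 provides $x\in E$ with $f(x)\le y$. □

We come to the main theorem. By Remark 2.3 it applies whenever $C$ has a sequentially weakly compact base, which is the case of [9], Theorem 3.19.

**Theorem 3.3** *Assume* (A1)–(A3). *If $C$ is normal and each $f_n(E_n)$ has the domination property, then*
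$$\min f(E)\subset s\text{-}\liminf\,\min f_n(E_n).$$

*Proof* Let $a\in\operatorname{Eff}(E,f)$ and let $(a_n)$ be a recovery sequence of $a$. By domination there are $x_n\in\operatorname{Eff}(E_n,f_n)$ with
$$c_n:=f_n(a_n)-f_n(x_n)\ge0.$$
Since $f_n(a_n)\to f(a)$, it suffices to prove that $c_n\to0$.

We apply Lemma 3.1 with $f_n(a_n)$ as upper bounds. Every subsequence of $(x_n)$ has a further subsequence $x_{n_k}\rightharpoonup x\in E$ with $f(x)\le f(a)$. By minimality, $f(x)=f(a)$. So, for each $\varepsilon\in\operatorname{int}C$, condition (iii) yields
$$0\le c_{n_k}\le f_{n_k}(a_{n_k})-f(a)+\varepsilon\qquad\text{for large }k.$$
By normality, $\limsup_k\|c_{n_k}\|\le\gamma\|\varepsilon\|$. As $\|\varepsilon\|$ can be taken arbitrarily small, $c_{n_k}\to0$. The initial subsequence was arbitrary, so $c_n\to0$. □

This completes the proof of the main theorem. The remainder of the section discusses its hypotheses and complements. In all the examples the sets $E_n$ lie in a fixed ball and $E$ is bounded, so (A2) holds trivially. The sets are also closed and the functions locally upper bounded. We denote by $e_n$ the unit vectors of $\ell^1$ or $\ell^2$.

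**Remark 3.4** Assumption (A3) cannot be omitted. Take $X=\ell^1$, $Y=\mathbb R$, $C=[0,\infty)$ and
$$E_n=\{te_n:0\le t\le1\},\qquad E=\{0\},\qquad f_n(x)=f(x)=-\sum_ix_i .$$
A weak limit of points of $E_{n_k}$ has all coordinates zero, and $f$ is weakly continuous, so (A1) holds. The cone has a compact base, and $f_n(E_n)=[-1,0]$ has the domination property. Yet $\min f_n(E_n)=\{-1\}$ and $\min f(E)=\{0\}$. Thus Theorems 3.17 and 3.19 of [9] both fail if $X$ is an arbitrary normed space.

**Remark 3.5** Theorem 3.3 fails for every cone $C$ which is not normal. For such a cone there are $0\le c_n\le v_n$ with $\|c_n\|=1$ and $v_n\to0$. Take
$$X=\mathbb R,\qquad E_n=[0,\tfrac1n],\qquad E=\{0\},\qquad f_n(t)=-ntc_n,\qquad f=0.$$
Then (A1) and (A3) hold, because $f_n(0)=0$ and $f_n\ge-v_n$ on $E_n$. The set $f_n(E_n)$ has the least element $-c_n$, so it has the domination property. But $-c_n\not\to0$.

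We end with the counterparts of Theorems 3.21–3.23 of [9].

**Theorem 3.6** *Assume* (A1)–(A3). *Then*

- (a) $s\text{-}\limsup\,W\!\min f_n(E_n)\subset W\!\min(f(E)+C)$.

*If moreover the hypotheses of Theorem 3.3 hold and $f$ is strictly $C$-convex, then*

- (b) $\min f(E)=f(E)\cap s\text{-}\liminf\,\min f_n(E_n)=f(E)\cap s\text{-}\limsup\,\min f_n(E_n)$;
- (c) *$w\text{-}\limsup\operatorname{Eff}(E_n,f_n)\subset\operatorname{Eff}(E,f)$, and each point of $\operatorname{Eff}(E,f)$ is the weak limit of a sequence $x_n\in\operatorname{Eff}(E_n,f_n)$.*

*Proof* For $u\in E$ we denote by $(u_n)$ a recovery sequence of $u$.

(a) Let $y_k\in W\!\min f_{n_k}(E_{n_k})$ and $y_k\to y$. By Theorem 3.2, $y\in f(E)+C$. If $y$ is not weakly minimal in this set, then $y-f(u)\in\operatorname{int}C$ for some $u\in E$. Hence $y_k-f_{n_k}(u_{n_k})\in\operatorname{int}C$ for large $k$, a contradiction.

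(b) If $u\neq x$ are points of $E$ and $f(u)\le f(x)$, strict convexity gives $f(x)-f(\frac{u+x}2)\in\operatorname{int}C$. Therefore $W\!\min f(E)=\min f(E)$, and each minimal value is attained at only one point of $E$. Since $f(E)\cap W\!\min(f(E)+C)\subset W\!\min f(E)$, the assertion follows from (a) and Theorem 3.3.

(c) Let $x_k\in\operatorname{Eff}(E_{n_k},f_{n_k})$ and $x_k\rightharpoonup x$, so that $x\in E$. If $f(x)\notin W\!\min f(E)$, then $f(x)-f(u)=2\varepsilon$ for some $u\in E$ and $\varepsilon\in\operatorname{int}C$. By (iii), for large $k$,
$$f_{n_k}(x_k)\ge f(u)+\varepsilon\in f_{n_k}(u_{n_k})+\operatorname{int}C,$$
which contradicts the efficiency of $x_k$. So $f(x)\in W\!\min f(E)=\min f(E)$.

Finally, let $a\in\operatorname{Eff}(E,f)$ and take $(x_n)$ as in the proof of Theorem 3.3. Each subsequence has a further subsequence converging weakly to some $x\in E$ with $f(x)=f(a)$. By the uniqueness noted in (b), $x=a$. Hence $x_n\rightharpoonup a$. □

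**Remark 3.7** In [9] these results are stated with $W\!\min f(E)$ in (a), without the intersections in (b), and with strong limits in the second part of (c). Those stronger forms are false, even in Hilbert spaces and for cones with a compact base.

For (a) and (b), take $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and
$$E_n=[0,\tfrac1n],\qquad E=\{0\},\qquad f_n(t)=(-t,nt),\qquad f(t)=(t^2,t^2).$$
Here $f_n(0)=0$, $f_n\ge(-\frac1n,0)$ on $E_n$, and every point of $f_n(E_n)$ is minimal. So all the hypotheses hold. However, $f_n(\frac1n)\to(0,1)\notin f(E)$.

For (c), take $X=\ell^2$, $Y=\mathbb R$, $C=[0,\infty)$, let $E_n=E$ be the closed unit ball, and put
$$f(x)=\sum_i\frac{x_i^2}{i},\qquad f_n(x)=f(x-e_n).$$
The function $f$ is strictly convex and weakly lower semicontinuous, $|f_n-f|\le3/n$ on $E$, and $f_n$ attains its minimum on $E$. So all the hypotheses hold again. However, $\operatorname{Eff}(E_n,f_n)=\{e_n\}$ and $\operatorname{Eff}(E,f)=\{0\}$, while $\|e_n\|=1$.
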